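# Bounding the number of linear treatment rules needed to serve all patient preferences with multistate processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Treatment rules for multistate outcomes can be adapted to patient preferences by estimating one rule for each of $M$ prespecified weightings of the $S$ health states, and giving each patient the rule for the closest weighting. We show that this scheme has worst-case regret at least of order $M^{-1/(S-2)}$ however large the trial, and we determine how far it can be improved. Consider a randomized trial of size $n$ with independent censoring, a positive probability of complete follow-up, and $p\ge3$ bounded covariates with a bounded density. If $S\ge p+2$, the minimax regret of procedures that output $M$ linear rules, measured against the best linear rule and maximized over preferences, has order
$$\min\Big\{1,\ (S/n)^{1/2}+\min\big(M^{-1/p},\,S^{1/(p-1)}M^{-2/p}\big)\Big\},$$
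with constants free of $n$, $M$ and $S$. No smoothness of the treatment effect is assumed. For fixed $S$, the exponent $2/p$ cannot be improved by using nonlinear rules. Two covariates behave differently: if $S$ exceeds a constant multiple of $\log(2M)$, the inner minimum is replaced by $\min(M^{-1/2},S^{1/2}M^{-3/4})$.

## 1 Introduction

Patients with a chronic disease pass through several health states, and they disagree about how much each state is worth. An individualized treatment rule (ITR) that suits a patient who wants to live as long as possible may not suit one who wants to avoid toxicity. This concern underlies quality-adjusted survival analysis (Glasziou et al., 1990) and preference-sensitive treatment rules (Lizotte et al., 2012; Butler et al., 2018).

Bakoyannis (2023) brought these ideas to right-censored multistate processes. In that work, a preference is a vector of weights on the $S$ states, and the analyst fixes a set $\mathcal W$ of $M$ such vectors. A linear rule is estimated for each by outcome weighted learning (Zhao et al., 2012), and a new patient receives the rule whose weight vector is nearest to their own. A finite list of rules, which we call a *menu*, is attractive because each entry can be inspected, validated and written into a guideline. However, the theory in that paper covers only the weights in $\mathcal W$. It does not say what the other patients lose, or how long the menu must be.

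Two kinds of earlier results bear on this question. The first approximates the convex hull of the attainable outcome vectors by a polytope (Dudley, 1974; Bronshtein and Ivanov, 1975). In our setting it gives regret $O(M^{-2/(S-2)})$ for fixed $S$. The same problem arises for coresets (Agarwal et al., 2004), regret-minimizing subsets of databases (Nanongkai et al., 2010) and multi-objective planning (Roijers et al., 2013). The recent policy portfolios of Kim et al. (2026) likewise have a size bound that is exponential in the number of objectives. The second kind covers the class of rules itself. For linear rules in $p$ covariates it gives regret $O(M^{-1/p})$ for every $S$. To our knowledge, the smaller of these two bounds is the best available.

This article makes two contributions. First, we prove that a prespecified set of weights loses at least order $M^{-1/(S-2)}$ in the worst case, so its size must grow exponentially with $S$. Second, for covariates with a bounded density, we find the best possible menu regret jointly in $M$ and $S$, and then the minimax regret jointly in $n$, $M$ and $S$. The result is complete for $p\ge3$. For $p=2$ it covers $S\le 4$ and $S$ at least a constant multiple of $\log(2M)$. For fixed $S>p+2$ and $p\ge3$, the optimal rate is $M^{-2/p}$, which is faster than both earlier bounds.

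The gain arises because integration over halfspaces smooths an arbitrary bounded treatment effect, and it smooths more as $p$ grows. This property of the Radon transform (Natterer, 1986) is also behind the discrepancy exponent for halfspaces (Alexander, 1990; Matoušek, 1995). Our upper bound combines it with the adaptive partitions of Birman and Solomyak (1967). The matching lower bounds come from two random constructions of treatment effects.

## 2 Methodology

### 2.1 Notation and data

Let $\{X(t):t\in[0,\tau]\}$ take values in $\{1,\ldots,S\}$, where $S\ge3$ and state 1 is not absorbing. Let $Z\in[-1,1]^p$, $p\ge2$, be the baseline covariates and $A\in\{-1,1\}$ the treatment. Write $\tilde X(t)$ for the vector of state indicators, $T$ for the minimum of $\tau$ and the absorption time, $C$ for the censoring time, and $\tilde T=T\wedge C$. For each of $n$ independent patients we observe $Z$, $A$, $\tilde T$, $I(T\le C)$ and the process up to time $\tilde T$.

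Let $X^*(\cdot;a)$ be the potential process under treatment $a$, and let $U^*(a)\in\mathbb R^S$ be the vector of times that it spends in each state during $[0,\tau]$. For a fixed $c_0\in(0,1/2]$ we assume:

- **A1.** $X(\cdot)=X^*(\cdot;A)$.
- **A2.** $A$ is independent of $\{X^*(\cdot;1),X^*(\cdot;-1),Z\}$.
- **A3.** $\pi_0=P(A=1)\in[c_0,1-c_0]$.

Let $\mathcal P_S$ be the class of laws satisfying A1–A3 and conditions C1–C3 of Appendix A. Those conditions require independent censoring, $P(\tilde T=\tau)\ge c_0$, and a density for $Z$ bounded by a constant $B$. The constants implicit in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $p$, $B$ and $c_0$.

### 2.2 Menus of ITRs and their regret

The value of a rule $d$ for a preference $w\in[0,1]^S$ is
$$\mathcal V_w(d)=E\{w'U^*(d(Z))\}.$$
Let $\mathcal D$ be the class of linear rules $\operatorname{sgn}(\beta_0+\beta_1'z)$, with $\operatorname{sgn}(0)=1$. The regret of a rule $d$ and of a menu $\mathcal M$ are
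$$r_P(w,d)=\sup_{d'\in\mathcal D}\mathcal V_w(d')-\mathcal V_w(d),\qquad \rho_P(\mathcal M)=\sup_{w\in[0,1]^S}\ \min_{d\in\mathcal M}r_P(w,d).$$
Both are at most $\tau$.

A *procedure* maps the data to a menu of at most $M$ linear rules, together with an assignment $w\mapsto\hat d_w$ of one of these rules to each preference. The minimax regret is
$$\mathcal R(n,M,S)=\inf_{\text{procedures}}\ \sup_{P\in\mathcal P_S}E\sup_{w\in[0,1]^S}r_P(w,\hat d_w).$$

### 2.3 Estimation of the menu

We use the value estimator of Bakoyannis (2023),
$$\hat{\mathcal V}_{n,w}(d)=\frac1n\sum_{i=1}^n\frac{I\{A_i=d(Z_i)\}}{\hat\pi_n(A_i)}\int_0^\tau w'\tilde X_i(t)\,I(C_i\ge T_i\wedge t)\,e^{\hat\Lambda_n(\tilde T_i\wedge t)}\,dt .$$
Here $\hat\pi_n(a)$ is the sample proportion in arm $a$, and $\hat\Lambda_n$ is the Nelson–Aalen estimator of the cumulative censoring hazard $\Lambda_0$. We choose
$$\hat{\mathcal M}\in\operatorname*{arg\,min}_{\mathcal M\subset\mathcal D,\ |\mathcal M|\le M}\ \sup_{w\in[0,1]^S}\Big\{\max_{d\in\mathcal D}\hat{\mathcal V}_{n,w}(d)-\max_{d\in\mathcal M}\hat{\mathcal V}_{n,w}(d)\Big\},\qquad \hat d_w\in\operatorname*{arg\,max}_{d\in\hat{\mathcal M}}\hat{\mathcal V}_{n,w}(d).\tag{1}$$
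The minimum exists because linear rules split the sample in finitely many ways.

## 3 Theoretical Properties

The first theorem concerns weights fixed before the trial. Constant weight vectors are excluded, since they give all rules the same value.

**Theorem 1 (Prespecified weights).** *Let $\mathcal W\subset[0,1]^S$ consist of at most $M$ nonconstant vectors.*

*(i) Let $\nu:[0,1]^S\to\mathcal W$ be any matching that does not depend on the data, such as the nearest-weight matching. For $w\in\mathcal W$, let $\hat d_{n,w}$ be the linear outcome weighted learning rule of Bakoyannis (2023), with penalty parameter $\lambda_n\to0$. There are $P\in\mathcal P_S$ and a preference $w_0$ such that, with probability tending to one,*
$$r_P(w_0,\hat d_{n,\nu(w_0)})\ge\tau M^{-1/(S-2)}/192 .$$

*(ii) There is $P\in\mathcal P_S$ such that every menu formed by taking an exact maximizer of $\mathcal V_w$ over $\mathcal D$ for each $w\in\mathcal W$ satisfies $\rho_P\gtrsim\tau S^{-3}M^{-1/(S-2)}$.*

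Theorem 1 is proved in Appendix A.1. Part (ii) shows that exact estimation and ideal matching do not change the exponent.

To describe what a menu adapted to $P$ can achieve, define
$$\psi(M,S)=\begin{cases}M^{-2/(S-2)}, & S\le p+2,\\[2pt] \min\{M^{-1/p},\,S^{1/(p-1)}M^{-2/p}\}, & S>p+2,\ p\ge3,\\[2pt] \min\{M^{-1/2},\,S^{1/2}M^{-3/4}\}, & S>4,\ p=2.\end{cases}$$

**Theorem 2 (Upper bound).** *For every $P\in\mathcal P_S$ and $M\ge1$, there is a menu of at most $M$ linear rules with $\rho_P\lesssim\tau\psi(M,S)$.*

The proof is in Appendix A.2. The first case of $\psi$ is a consequence of classical polytope approximation. The other two use the bounded density of $Z$, but the treatment effect need only be measurable. The next theorem shows that these rates are attained.

**Theorem 3 (Lower bounds).** *Let $M\ge1$.*

*(i) There is $P\in\mathcal P_S$ under which every menu of $M$ measurable rules, linear or not, has $\rho_P\gtrsim\tau M^{-2/\min(p,S-2)}$.*

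*(ii) Suppose that $p\ge3$, or that $p=2$ and either $S\le4$ or $S\ge K_0\log(2M)$, where $K_0$ is an absolute constant. There is $P\in\mathcal P_S$ under which every menu of $M$ linear rules has $\rho_P\gtrsim\tau\psi(M,S)$.*

*In both parts, $Z$ is uniform, there is no censoring, and each patient makes at most one transition.*

The proof is in Appendix A.3. The factor $S^{1/(p-1)}$ has a geometric meaning. With $S$ states, one can divide a hyperplane into patches of width about $S^{-1/(p-1)}$ and let the preference control the treatment effect separately on each patch. For $p=2$, part (ii) rules out any general bound of the form $S^aM^{-b}$ with $b>3/4$. The rate $M^{-2/p}$ with polynomial dependence on $S$ therefore fails for two covariates.

Table 1 compares the exponents for three covariates.

*Table 1. Number of rules needed for worst-case regret $\epsilon\tau$ as $\epsilon\to0$, for fixed $S$ and $p=3$ covariates with a bounded density.*

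| $S$ | Prespecified weights (at least) | Earlier upper bound | Exact order |
|---|---|---|---|
| 3 | $\epsilon^{-1}$ | $\epsilon^{-1/2}$ | $\epsilon^{-1/2}$ |
| 5 | $\epsilon^{-3}$ | $\epsilon^{-3/2}$ | $\epsilon^{-3/2}$ |
| 7 | $\epsilon^{-5}$ | $\epsilon^{-5/2}$ | $\epsilon^{-3/2}$ |
| 10 | $\epsilon^{-8}$ | $\epsilon^{-3}$ | $\epsilon^{-3/2}$ |

The last theorem accounts for estimation from censored data.

**Theorem 4 (Minimax regret).** *For all $n,M\ge1$, $S\ge3$ and $P\in\mathcal P_S$, procedure (1) satisfies*
$$E\sup_w r_P(w,\hat d_w)\lesssim\tau\min\{1,(S/n)^{1/2}+\psi(M,S)\}.$$
*Under the conditions on $(p,S,M)$ in Theorem 3(ii), and in particular whenever $p\ge3$,*
$$\mathcal R(n,M,S)\asymp\tau\min\{1,(S/n)^{1/2}+\psi(M,S)\}.$$

The proof is in Appendix A.4. For fixed $S$ and $p\ge3$, it follows that order $n^{\min(p,S-2)/4}$ rules are necessary and sufficient for regret of order $n^{-1/2}$. With three covariates, order $n^{3/4}$ rules match the performance of an unlimited menu for every $S$.

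## 4 Discussion

The value estimator of Bakoyannis (2023) is accurate enough to attain the minimax rate over all preferences at once. The limitation of that approach studied here lies in fixing the weights in advance. For fixed $S$ and $p\ge3$, choosing the menu from the data changes the approximation error from at least order $M^{-1/(S-2)}$ to order $M^{-2/\min(p,S-2)}$, and no further improvement is possible in the worst case.

Three restrictions should be kept in mind. First, the new upper bounds need continuous covariates. Only the bound for $S\le p+2$ is proved without condition C3. Second, the supremum runs over all weights in $[0,1]^S$. If the states have an agreed ordering, the dependence on $S$ may be milder. Third, (1) is a large combinatorial search, and we have not studied its computation.

Two questions remain open. For $p=2$ and fixed $S\ge5$, our results place the optimal menu regret only between $M^{-1}$ and $M^{-3/4}$. We also do not know whether menus of nonlinear rules can reduce the factor $S^{1/(p-1)}$.

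## Appendix A: Proofs

The class $\mathcal P_S$ is defined by A1–A3 and the following conditions.

- **C1.** $C$ is independent of $\{X^*(\cdot;1),X^*(\cdot;-1),A,Z\}$, and $\Lambda_0$ is continuous on $[0,\tau]$.
- **C2.** $P(\tilde T=\tau)\ge c_0$.
- **C3.** $Z$ has a density $f_Z$ on $[-1,1]^p$ with $f_Z\le B$, where $B\ge2^{-p}$ is fixed.

We identify a rule with the set on which it equals 1, and call $\mathcal V_w(d)-\mathcal V_w(-1)$ its *gain*. We write $h_\theta(x)=\theta_0+\sum_{j\ge1}\theta_jx_j$ for an affine function on a cube $[-1,1]^k$. Its supremum norm on the cube is $\|h_\theta\|=\|\theta\|_1$.

All lower bounds use the following lemma.

**Lemma 1.** *Let $\gamma:[-1,1]^p\to\mathbb R^{S-1}$ be measurable with $\|\gamma(z)\|_1\le1$. There is $P\in\mathcal P_S$, with uniform $Z$, no censoring and at most one transition per patient, under which the gain of any rule $d$ is*
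$$\frac\tau8\sum_{s=1}^{S-1}(w_{s+1}-w_1)\,E[\gamma_s(Z)I\{d(Z)=1\}].$$
*In particular, for each $v\in[-1,1]^{S-1}$ there is a preference whose gain is $(\tau/16)E[v'\gamma(Z)I\{d(Z)=1\}]$.*

*Proof.* Take $\pi_0=1/2$. Under treatment $a$, the patient starts in state 1. At time $\tau/2$ the patient moves to state $s+1$ with probability
$$\tfrac14\{(S-1)^{-1}+(a\gamma_s(Z))_+\},$$
and no other transitions occur. These probabilities sum to at most $1/2$, so C2 holds. The difference between the two arms in the probability of moving to $s+1$ is $\gamma_s(Z)/4$, which gives the formula. For the last statement, take $w_1=1/2$ and $w_{s+1}=(1+v_s)/2$. ∎

A function $\gamma$ with fewer than $S-1$ coordinates is padded with zeros.

### A.1 Proof of Theorem 1

Put $m=S-2$, $k=\lfloor M^{1/m}\rfloor+1$ and $\delta=1/(2k)\ge M^{-1/m}/4$. For $w\in\mathcal W$ with $w_2>w_1$, let
$$u(w)=\{(w_s-w_1)/(w_2-w_1)\}_{s\ge3}.$$
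Divide $[0,1]^m$ into $k^m>M$ cubes of side $2\delta$. One of them contains no $u(w)$ in its interior. Let $(u_3,\ldots,u_S)$ be its center, and set $w_0=(0,1,u_3,\ldots,u_S)'$.

Consider the $2m$ linear functionals
$$\ell_{s,\pm}(w)=\pm\{(w_s-w_1)-u_s(w_2-w_1)\}-\tfrac\delta2(w_2-w_1),\qquad s\ge3.$$
Each equals $-\delta/2$ at $w_0$. For every $w\in\mathcal W$, at least one is positive. Indeed, if all were nonpositive then $w_2\ge w_1$. Equality would make $w$ constant, and strict inequality would put $u(w)$ inside the empty cube. Moreover, each $\ell_{s,\pm}/3$ has the form $\sum_j\gamma_j(w_{j+1}-w_1)$ with $\|\gamma\|_1\le1$.

*Part (i).* Let $w=\nu(w_0)$, choose a functional that is positive at $w$, and apply Lemma 1 with the corresponding constant $\gamma$. Every state has positive expected occupation time, so $\mathcal V_w(1)>\mathcal V_w(-1)>0$.

There is no censoring. Writing $U_i$ for the observed occupation times and $\phi(x)=(1-x)_+$, the outcome weighted learning estimator minimizes
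$$\frac1n\sum_{i=1}^n\frac{w'U_i}{\hat\pi_n(A_i)}\phi\{A_if(Z_i)\}+\lambda_n\|f\|^2$$
over affine $f$, where the norm is that of the coefficients. This criterion is convex in the coefficients and converges pointwise in probability to
$$E[\mathcal V_w(1)\phi\{f(Z)\}+\mathcal V_w(-1)\phi\{-f(Z)\}].$$
The limit has the unique minimizer $f\equiv1$. Minimizers of random convex functions on a Euclidean space converge in probability to the unique minimizer of their pointwise limit (Andersen and Gill, 1982, Appendix II). Hence $\hat d_{n,w}\equiv1$ on $[-1,1]^p$ with probability tending to one. Its regret for $w_0$ is then $\tau\delta/48\ge\tau M^{-1/m}/192$.

*Part (ii).* In the plane of the first two covariates, cut $2m$ segments with disjoint interiors from the unit disc, each subtending the angle $\pi/m$. Each has the same probability $q\gtrsim m^{-3}$, and each can be separated from the others by a linear rule. Let $\gamma$ represent a different $\ell_{s,\pm}/3$ on each segment, and let it vanish elsewhere.

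Fix $w\in\mathcal W$ and put $\ell^*=\max\ell_{s,\pm}(w)>0$. Some linear rule has gain $\tau\ell^*q/24$. A rule that treats mass $q'$ within the segments has gain at most $\tau\ell^*q'/24$. Every maximizer therefore has $q'\ge q$, so its gain for $w_0$ is at most $-\tau\delta q/48$. The rule that treats nobody has gain zero. ∎

### A.2 Proof of Theorem 2

Since regret is at most $\tau$, we may assume that $M$ exceeds any fixed constant. Define
$$g(z)=\tau^{-1}f_Z(z)\,E\{U^*(1)-U^*(-1)\mid Z=z\},$$
extended by zero outside the cube. Then $\|g(z)\|_1\le2B$, and the gain of $d$ is $\tau w'\int_{\{d=1\}}g$.

**The case $S\le p+2$.** The vectors $\int_{\{d=1\}}g$ have norm at most 2 and lie in the $(S-1)$-dimensional space of vectors with zero sum. A compact convex subset of the unit ball of $\mathbb R^{m+1}$ contains a polytope with at most $N$ vertices at Hausdorff distance $O(N^{-2/m})$, with a constant depending only on $m$ (Bronshtein and Ivanov, 1975).

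Apply this to the closed convex hull of these vectors over $d\in\mathcal D$, with $N=\lfloor M/S\rfloor$. By Carathéodory's theorem, each vertex is arbitrarily close to a convex combination of the vectors of $S$ linear rules. These rules form the required menu.

**The case $S>p+2$.**

*Step 1: coordinates.* Single out one covariate, possibly with its sign reversed, and write $z=(x,t)$. For $\theta=(a,b)\in\mathbb R\times\mathbb R^{p-1}$ let
$$V(\theta)=\int g(x,t)\,I(t\le a+b'x)\,dx\,dt.$$
After division by its largest slope coefficient, every nonconstant linear rule agrees almost everywhere on $[-1,1]^p$ with $\{t\le a+b'x\}$, for one of the $2p$ choices of $t$ and some $\theta\in Q_0=[-p,p]^p$. The constant rules correspond to $\theta=(\pm p,0)$. It suffices to treat one choice of $t$, using $M/(2p)$ rules.

Mollifying $g$ changes $V$ by an arbitrarily small amount, uniformly in $\theta$. We may therefore assume that $g$ is smooth and supported in $[-2,2]^p$, still with $\|g(z)\|_1\le2B$.

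Define the Radon transform $Ru(a,b)=\int u(x,a+b'x)\,dx$. With the convention $x_0=1$,
$$\partial_iV=R(x_ig),\qquad \partial_i\partial_jV=\partial_aR(x_ix_jg),\qquad 0\le i,j<p.\tag{2}$$
In particular $\|\partial_iV\|_1\lesssim1$, so a uniform grid in $Q_0$ has regret $\lesssim\tau M^{-1/p}$. It remains to obtain the second term in each minimum.

*Step 2: smoothing for $p\ge3$.* We claim that
$$\int_{\mathbb R^p}\|\partial_i\partial_jV(\theta)\|_1^{\,p-1}\,d\theta\lesssim S.\tag{3}$$
Put $s=(p-1)/2$, and let $D^s$ be the Fourier multiplier $|\xi|^s$ in the variable $a$. The Fourier transform of $Ru(\cdot,b)$ is $\hat u(-\xi b,\xi)$. The substitution $b\mapsto-\xi b$ and Plancherel's theorem give, for scalar $u$,
$$\iint|D^sRu|^2\,da\,db=(2\pi)^{p-1}\int u^2 .$$
Apply this to each coordinate of $F=R(x_ix_jg)$. Since $\|y\|_1^2\le S\|y\|_2^2$ on $\mathbb R^S$ and $\|g(z)\|_2\le2B$, we have
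$$\iint\|D^sF\|_1^2\,da\,db\lesssim S,\qquad \sup\|F\|_1\lesssim1.\tag{4}$$
When $p=3$, each coordinate of $\partial_aF$ has the same $L^2$ norm as the corresponding coordinate of $D^1F$. The same calculation then proves (3).

When $p>3$, we use a pointwise interpolation argument in the manner of Hedberg (1972); see also Maz'ya and Shaposhnikova (1999). Choose a real even Schwartz function $\zeta$ with $\hat\zeta$ supported in $1/2\le|\xi|\le2$ and $\sum_{k\in\mathbb Z}\hat\zeta(2^{-k}\xi)=1$ for $\xi\ne0$. For any function $u$ of $a$, write $u_k(a)=2^ku(2^ka)$. Let $\eta$ be the Schwartz function with $\hat\eta(\xi)=i\xi|\xi|^{-s}\hat\zeta(\xi)$. For fixed $b$, we have $\partial_aF=\sum_k\partial_a(F*\zeta_k)$ and
$$\partial_a(F*\zeta_k)=2^kF*(\zeta')_k=2^{k(1-s)}(D^sF)*\eta_k .$$
Let $\mathsf H(a,b)$ be the Hardy–Littlewood maximal function of $\|D^sF(\cdot,b)\|_1$. The two representations, together with $s>1$, give
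$$\|\partial_aF\|_1\lesssim\sum_{k\in\mathbb Z}\min\{2^k,\,2^{k(1-s)}\mathsf H\}\lesssim\mathsf H^{1/s}.$$
Raise this to the power $2s=p-1$ and integrate. The $L^2$ maximal inequality and (4) yield (3).

*Step 3: smoothing for $p=2$.* Let $u$ be smooth, scalar and supported in $[-2,2]^2$, and let $\tilde u(x,\xi)$ be its Fourier transform in $t$. Plancherel's theorem, first in $a$ and then in $b$, gives
$$\int|Ru(\theta+y)-Ru(\theta)|^2d\theta=\iint|\xi|^{-1}|\tilde u(x,\xi)|^2\,\big|e^{i\xi(y_0+y_1x)}-1\big|^2dx\,d\xi .$$
The last factor is $\lesssim\min(1,\xi^2|y|^2)$, whose integral against $|y|^{-3}dy$ over $\mathbb R^2$ is $4\pi|\xi|$. Applying this to each coordinate of $x_ig$ and using (2), we obtain
$$\iint_{\mathbb R^2\times\mathbb R^2}\frac{\|\partial_iV(\theta)-\partial_iV(\theta')\|_1^2}{|\theta-\theta'|^3}\,d\theta\,d\theta'\lesssim S.\tag{5}$$

*Step 4: adaptive partition.* We use two standard consequences of Sobolev embedding and the Bramble–Hilbert lemma (Dupont and Scott, 1980). For smooth $f$ on a cube $Q\subset\mathbb R^p$, let $e(f,Q)$ be the uniform distance on $Q$ from $f$ to the affine functions. Then
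$$e(f,Q)^q\lesssim|Q|^{2q/p-1}\int_Q|D^2f|^q\quad\text{for fixed }q>p/2,$$
and, when $p=2$,
$$e(f,Q)^2\lesssim|Q|^{1/2}\iint_{Q\times Q}\frac{|\nabla f(\theta)-\nabla f(\theta')|^2}{|\theta-\theta'|^3}\,d\theta\,d\theta' .$$

For $p\ge3$, set $q=p-1>p/2$ and $\alpha=(p-2)/p$. Let $\mu(Q)$ be the sum over $i,j$ of the integrals in (3), restricted to $Q$. For $p=2$, set $q=2$ and $\alpha=1/2$. Let $\mu(Q)$ be the sum over $i$ of the integrals in (5), restricted to $Q\times Q$.

In both cases $\sum_Q\mu(Q)\lesssim S$ for any family of cubes with disjoint interiors. Since $|w'y|\le\|y\|_1$,
$$\sup_{w\in[0,1]^S}e(w'V,Q)^q\lesssim|Q|^\alpha\mu(Q).\tag{6}$$

Following Birman and Solomyak (1967), fix $N\ge1$, start from $Q_0$, and split a dyadic cube whenever $|Q|^\alpha\mu(Q)>S/N$. The number of cubes split in generation $j$ is $\lesssim\min(2^{pj},N2^{-pj\alpha})$. The process therefore stops, with $\lesssim N^{1/(1+\alpha)}$ cubes.

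Take as the menu the rules at all vertices of these cubes. An affine function on a cube is maximized at a vertex. Thus, by (6), the regret is $\lesssim\tau(S/N)^{1/q}$ for every $w$. Choosing $N$ to be a small multiple of $M^{1+\alpha}$ gives regret $\lesssim\tau S^{1/q}M^{-(1+\alpha)/q}$. This is $\tau S^{1/(p-1)}M^{-2/p}$ for $p\ge3$ and $\tau S^{1/2}M^{-3/4}$ for $p=2$. ∎

### A.3 Proof of Theorem 3

**Part (i).** Let $k=\min(p,S-2)$, $x=(z_1,\ldots,z_{k-1})$ and $t=z_k$. Apply Lemma 1 with $\gamma=(1,x,t)/(k+1)$ and $v=(\theta,-1)$, where $\theta\in[-1/(2k),1/(2k)]^k$. Then $v'\gamma=\{h_\theta(x)-t\}/(k+1)$, so the linear rule $\{t\le h_\theta(x)\}$ is optimal among all rules.

At a point between the graphs of $h_\theta$ and $h_{\theta'}$, any rule is wrong for one of the two preferences. The sum of its two regrets is therefore at least
$$\frac{\tau}{16(k+1)}\cdot\frac18E(h_\theta-h_{\theta'})^2\gtrsim\tau\|\theta-\theta'\|_1^2 .$$
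Choose $M+1$ parameters at mutual distances $\gtrsim M^{-1/k}$. Two of them share a best rule in the menu, which proves (i). This also proves (ii) when $S\le p+2$.

**Part (ii) for $p\ge3$ and $S>p+2$.** Write $z=(x,t)$ with $x\in[-1,1]^{p-1}$, and let $E_x$ and $P_x$ refer to uniform $x$. Every affine $h$ satisfies
$$E_xh^2\ge\|h\|^2/(3p),\qquad P_x(|h|\ge\|h\|/2)\ge4^{1-p}.\tag{7}$$
For the second inequality, shrink the cube by the factor $1/4$ towards a vertex where $|h|$ is largest.

*Step 1: the treatment effect.* Let $L\ge7$ be an integer and $\omega=1/L$. Partition $[-1,1]^{p-1}$ into $L^{p-1}$ cubes $c$ of side $2\omega$, with centers $x_c$. For integers $|j|\le L-3$, define the *window*
$$W_{cj}=c\times\big((j-3)\omega,(j+3)\omega\big),$$
with local coordinates $y=(\bar y,y_p)=((x-x_c)/\omega,\ t/\omega-j)$.

Draw independent uniform signs $\sigma_{cj}$, and give $W_{cj}$ the *color* $(j\bmod6,\sigma_{cj})$. There are 12 colors, and distinct windows of the same color are disjoint.

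Define a vector function $G$ with one coordinate for each combination of a cube $c$, a color, and a monomial $\pi(y)$ of degree at most 2. That coordinate equals $\omega\chi(y_p)\pi(y)$ on the windows over $c$ of that color, where $\chi(y_p)=\min(1,3-|y_p|)$, and it equals zero elsewhere. The number of coordinates is
$$J_L=12\binom{p+2}{2}L^{p-1}.$$
Each coordinate is 15-Lipschitz in $t$ and vanishes for $|t|\ge1$. Each point lies in at most six windows. Hence $\gamma=c_1\partial_tG$ satisfies $\|\gamma\|_1\le1$ for some $c_1>0$ depending only on $p$. Lemma 1 applies whenever $J_L\le S-1$.

*Step 2: the preferences.* Fix $\theta\in\Theta=[-1/(2p),1/(2p)]^p$. Let $j_c$ be an integer nearest to $h_\theta(x_c)/\omega$, and put $\ell_c(\bar y)=h_\theta(x)/\omega-j_c$. This is an affine function of $\bar y$ whose coefficients have absolute sum at most 1. The polynomial
$$\Pi_c(y)=16-\{y_p-\ell_c(\bar y)\}^2$$
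therefore takes values in $[0,16]$ on a window, and its coefficients are bounded by 16.

On the coordinates belonging to $c$ and the color of $W_{cj_c}$, let $v(\theta)$ equal the coefficients of $\Pi_c/16$. Set its other coordinates to zero. Then $v(\theta)'G=\omega\Psi_\theta/16$, where $\Psi_\theta=\chi\Pi_c$ on the windows over $c$ that have the color of $W_{cj_c}$, and $\Psi_\theta=0$ elsewhere. The function $\Psi_\theta$ is $24L$-Lipschitz in $t$ and satisfies
$$0\le\Psi_\theta\le16,\qquad \Psi_\theta(x,h_\theta(x))=16,\qquad 16-\Psi_\theta(x,t)\ge\frac{\{t-h_\theta(x)\}^2}{\omega^2},\tag{8}$$
the last inequality holding for $x\in c$ and $|t/\omega-j_c|\le3$.

Integrating in $t$, the rule $\{t\le h(x)\}$ has gain $c_2\tau\omega E_x\Psi_\theta(x,h(x))$, where $c_2=c_1/512$. The rule $\{t\ge h(x)\}$ has the opposite gain, and a rule that does not involve $t$ has gain zero. Comparing with $h=h_\theta$, rules of the last two kinds have regret $\gtrsim\tau\omega$. A rule of the first kind has regret $c_2\tau\omega D_\theta(h)$, where
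$$D_\theta(h)=E_x\{16-\Psi_\theta(x,h(x))\}.$$

*Step 3: only nearby hyperplanes do well.* We show that if $L\ge L_0(p)$, then for each $\theta\in\Theta$, with probability at least $1/2$ over the signs,
$$D_\theta(h)\gtrsim\min\{1,\|h-h_\theta\|^2/\omega^2\}\quad\text{for all affine }h.\tag{9}$$
If $\|h-h_\theta\|\le2\omega$, this follows from (7) and (8). If $\|h\|>2$, then $|h|\ge1$ on a fraction at least $4^{1-p}$ of the cube, and $\Psi_\theta(x,h(x))=0$ there. Neither case depends on the signs.

Fix any remaining $h$. By (7), $|h(x)-h_\theta(x)|\ge\omega$ on a fraction at least $4^{1-p}$ of the cube. Take such an $x\in c$. The point $(x,h(x))$ lies in at most one window $W_{cj}$ with $j\equiv j_c\pmod 6$, and there are three possibilities.

- If there is no such window, then $16-\Psi_\theta=16$ at this point.
- If $j=j_c$, then $16-\Psi_\theta\ge1$ by (8).
- If $j\ne j_c$, the two windows have different colors with probability $1/2$, in which case $16-\Psi_\theta=16$.

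Thus $D_\theta(h)$ has expectation at least $4^{1-p}$. It is an average of $L^{p-1}$ independent variables in $[0,16]$, one for each $c$. By Hoeffding's inequality, it is below $4^{1-p}/2$ with probability at most $\exp(-c_3L^{p-1})$, for some $c_3=c_3(p)>0$.

The remaining functions $h$ have a net, chosen among themselves, of mesh $4^{1-p}/(96L)$ and size $\lesssim L^p$. A union bound and the Lipschitz property show that, for $L\ge L_0$, all of them satisfy $D_\theta(h)\ge4^{-p}$ with probability at least $1/2$. This proves (9).

*Step 4: counting.* Choose $2M+1$ points of $\Theta$ at mutual distances $\gtrsim M^{-1/p}$. For some choice of signs, at least $M+1$ of them satisfy (9). Fix these signs. In any menu of $M$ linear rules, two of these points share a best rule. By Step 2, (9) and the triangle inequality,
$$\rho_P(\mathcal M)\gtrsim\tau\min\{L^{-1},\,LM^{-2/p}\}.\tag{10}$$

If $J_{L_0}>S-1$, then $S$ is bounded in terms of $p$, and part (i) gives the result. Otherwise, let $L_S\asymp S^{1/(p-1)}$ be the largest $L$ with $J_L\le S-1$. Taking $L=\min\{L_S,L_0\lceil M^{1/p}\rceil\}$ in (10) gives $\rho_P(\mathcal M)\gtrsim\tau\psi(M,S)$.

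**Part (ii) for $p=2$ and $S\ge K_0\log(2M)$.**

*Step 1: the treatment effect.* Let $J\le S-1$ divide $L$, and put $\omega=1/L$. Partition $[-1,1]^2$ into $L^2$ squares $q$ of side $2\omega$, grouped into $J$ vertical strips of equal width. Let $\varphi_q$ equal $1$ on the lower half of $q$, $-1$ on its upper half, and zero elsewhere. With independent uniform signs $\sigma_q$, set
$$\gamma_s=\sum_{q\text{ in strip }s}\sigma_q\varphi_q,\qquad s=1,\ldots,J.$$
For a halfplane $H$, write $b_q(H)=\int_H\varphi_q$ and $Y_s(H)=\int_H\gamma_s$. We have $|b_q(H)|\le2\omega^2$, and $b_q(H)=0$ unless $\partial H$ meets the interior of $q$. A line meets at most $2L$ interiors, so
$$\sum_qb_q(H)^2\le8\omega^3.\tag{11}$$

*Step 2: the preferences.* For $\theta\in\Theta=[-1/4,1/4]\times[1/8,1/4]$, let $H_\theta=\{t\le h_\theta(x)\}$ and $v_s(\theta)=\operatorname{sgn}Y_s(H_\theta)$. By Lemma 1, the gain of $H$ is $\tau\Gamma_\theta(H)/64$, where
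$$\Gamma_\theta(H)=\sum_sv_s(\theta)Y_s(H).$$

Over one column of squares, $\sum_qb_q(H_\theta)$ is the integral of the distance from $h_\theta(x)$ to the nearest horizontal grid line. Across the column, $h_\theta$ sweeps an interval of length between $\omega/4$ and $\omega/2$. That distance is therefore at least $\omega/16$ on at least half of the column, and the sum is at least $\omega^2/16$. It has at most two nonzero terms.

Consequently $\sum_qb_q(H_\theta)^2\ge\omega^3/(512J)$ in each strip. Khintchine's inequality in the form $E|Y|\ge(EY^2/3)^{1/2}$ gives
$$E\Gamma_\theta(H_\theta)\ge\Delta:=J^{1/2}\omega^{3/2}/40 .$$

For fixed $H$, the terms of $\Gamma_\theta(H)$ are independent and have absolute values $|Y_s(H)|$. By (11), their squared sub-Gaussian norms sum to $O(\omega^3)$. Hoeffding's inequality for sub-Gaussian sums (Vershynin, 2018, Section 2.6) gives, for an absolute $c_4>0$,
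$$P\{|\Gamma_\theta(H)-E\Gamma_\theta(H)|>\Delta/8\}\le2e^{-c_4J}.\tag{12}$$

*Step 3: only nearby lines do well.* Let $\delta(x)$ be the signed distance from $(x,h_\theta(x))$ to $\partial H$. It is affine in $x$. For a constant $K>3$, call $H$ *far from* $\theta$ if $\|\delta\|\ge K\omega$. The constant rules can be represented by far halfplanes.

Suppose that $H$ is far from $\theta$. If a square meets both $\partial H$ and $\partial H_\theta$, its strip contains an $x$ with $|\delta(x)|\le3\omega$. Such $x$ form an interval of length at most $12/(K-3)$, which meets at most $6J/(K-3)+2$ strips. In every other strip, $v_s(\theta)$ and $Y_s(H)$ depend on disjoint sets of signs, so their product has mean zero. By the Cauchy–Schwarz inequality and (11),
$$E\Gamma_\theta(H)\le\{6J/(K-3)+2\}^{1/2}(8\omega^3)^{1/2}\le\Delta/4,$$
provided that $K$ and $J$ exceed absolute constants. Fix such a $K$.

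The far halfplanes contain a subset of size $O(L^4)$ that approximates each of them to within area $\omega^2$ on the square. Such an approximation changes $\Gamma_\theta$ by at most $\omega^2$, which is at most $\Delta/4$ when $J\ge160$. Now apply (12) and a union bound. If $L\ge2$ and $J\ge K_1\log L$ for a large absolute $K_1$, then with probability at least $1/2$,
$$\Gamma_\theta(H_\theta)\ge7\Delta/8\quad\text{and}\quad\Gamma_\theta(H)\le5\Delta/8\ \text{ for all $H$ far from }\theta.\tag{13}$$

*Step 4: counting.* Suppose that $K\omega\le1/4$ and that $H$ is far from neither $\theta$ nor $\theta'$. Its unit normal $(n_1,n_2)$ satisfies $|n_1+n_2\theta_1|\le1/4$. Hence $|n_1|\le1/2$ and $|n_2|\ge1/2$. Subtracting the two signed distances gives $\|\theta-\theta'\|_1\le4K\omega$.

Let $L_1=\lceil K_2M^{1/2}\rceil$. Choose the absolute constant $K_2$ so large that $L_1\ge4K$, that $L_1\ge K_1\log(2L_1)$, and that $\Theta$ contains $2M+1$ points at mutual distances greater than $4K/L_1$. Put $J=\min(S-1,L_1)$, and let $L$ be a multiple of $J$ in $[L_1,2L_1)$. If $K_0$ is large enough, then $J\ge K_1\log L$.

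For some choice of signs, at least $M+1$ of the points satisfy (13). Each linear rule is far from all but at most one of them. Any menu of $M$ linear rules therefore has
$$\rho_P(\mathcal M)\ge\tau\Delta/256\gtrsim\tau\min\{S^{1/2}M^{-3/4},\,M^{-1/2}\}.\qquad∎$$

### A.4 Proof of Theorem 4

**Upper bound.** Let $\varepsilon_n=\sup_{w,\,d\in\mathcal D}|\hat{\mathcal V}_{n,w}(d)-\mathcal V_w(d)|$. The true and estimated regrets of a linear rule differ by at most $2\varepsilon_n$. Comparing (1) with the menu $\mathcal M$ of Theorem 2 gives
$$\sup_wr_P(w,\hat d_w)\le\min\{\tau,\ \rho_P(\mathcal M)+4\varepsilon_n\}.$$
It remains to show that $E\min(\tau,\varepsilon_n)\lesssim\tau(S/n)^{1/2}$.

Let $\tilde{\mathcal V}_{n,w}$ be the estimator computed with the true $\Lambda_0$ and $\pi_0$. By C1, the event $\{C\ge T\wedge t\}$ has probability $e^{-\Lambda_0(T\wedge t)}$ given $(X,A,Z)$. On this event $\tilde T\wedge t=T\wedge t$. Together with A1–A3, this shows that $\tilde{\mathcal V}_{n,w}(d)$ is unbiased. By A3 and C2, its summands lie in $[0,\tau/c_0^2]$.

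The error $\tilde{\mathcal V}_{n,w}(d)-\mathcal V_w(d)$ is linear in $w$, so its absolute value is maximized at some $w\in\{0,1\}^S$. Since $\mathcal D$ is a VC class, the corresponding summands have uniform $L^2$ covering numbers at radius $\tau\epsilon$, $0<\epsilon\le1$, bounded by $2^S(K_3/\epsilon)^{K_3}$. Here $K_3$ depends only on $p$ and $c_0$. The entropy-integral maximal inequality (van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1) gives
$$E\sup_{w,\,d\in\mathcal D}|\tilde{\mathcal V}_{n,w}(d)-\mathcal V_w(d)|\lesssim\tau(S/n)^{1/2}.$$

Next, put $\delta_n=\sup_{[0,\tau]}|\hat\Lambda_n-\Lambda_0|+|\hat\pi_n(1)-\pi_0|$. By C2, at least $nc_0/2$ patients are at risk at $\tau$, except with probability at most $e^{-nc_0/8}$. On that event, $\hat\Lambda_n-\Lambda_0$ agrees with the Nelson–Aalen martingale stopped when the risk set falls below $nc_0/2$. The predictable variation of this martingale is at most $2\Lambda_0(\tau)/(nc_0)$, and $\Lambda_0(\tau)\le\log(1/c_0)$. Doob's inequality gives $E\min(1,\delta_n)\lesssim n^{-1/2}$.

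When $\delta_n\le c_0/2$, estimating $\Lambda_0$ and $\pi_0$ multiplies each nonnegative integrand by $1+O(\delta_n)$. In that case $|\hat{\mathcal V}_{n,w}(d)-\tilde{\mathcal V}_{n,w}(d)|\lesssim\tau\delta_n$ uniformly in $w$ and $d$. The complementary event has probability $\lesssim n^{-1/2}$. This proves the upper bound.

**Lower bound.** Theorem 3(ii) applies to every realization of the menu, so $\mathcal R(n,M,S)\gtrsim\tau\psi(M,S)$. It remains to prove that $\mathcal R(n,M,S)\gtrsim\tau\min\{1,(S/n)^{1/2}\}$.

Let $J=S-1\ge2$. There is a set $\Sigma\subset\{-1,1\}^J$ with mutual Hamming distances at least $J/4$ and $|\Sigma|\ge\max(4,e^{J/8})$. The second size comes from the Gilbert–Varshamov bound. The first comes from the four vectors that are constant on each of two nearly equal blocks.

Apply Lemma 1 with $\gamma\equiv\eta\sigma/J$, where $\sigma\in\Sigma$ and $\eta=\min\{1,(J/(32n))^{1/2}\}$. Bounding the Kullback–Leibler divergence by the chi-squared divergence, two of these laws have divergence per patient at most
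$$J\Big(\frac{\eta}{4J}\Big)^2\,4J+2\Big(\frac\eta4\Big)^2\le\eta^2 .$$
Since $n\eta^2\le\frac14\log|\Sigma|$, Fano's inequality shows that any estimator of $\sigma$ errs with probability at least $1/4$ for some $\sigma$.

For distinct $\sigma,\sigma'\in\Sigma$, take the preference $v=(\sigma-\sigma')/2$. Treatment 1 is better under $\sigma$ and worse under $\sigma'$, and the two regrets of any rule sum to at least $\tau\eta/64$. An assignment $w\mapsto\hat d_w$ can therefore have maximal regret below $\tau\eta/128$ for at most one $\sigma$. It thus defines an estimator of $\sigma$, and $\mathcal R(n,M,S)\ge\tau\eta/512$. ∎
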